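# A Short Proof of the Asymptotic Properties of Semi-Parametric Weighted Null-Space Fitting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Semi-parametric weighted null-space fitting (WNSF) estimates a rational plant, in open or closed loop, without a parametric noise model. Galrinho, Rojas and Hjalmarsson derived its asymptotic distribution using nested projections of growing dimension and the asymptotic theory of high-order ARX estimates. In this paper, we give a short proof that needs neither. The rectangular matrix in the weighting has an explicit causal right inverse, which yields the asymptotic covariance through one matrix identity. A fourth-moment bound and the martingale central limit theorem complete the proof. We also identify the bias caused by truncating the ARX model. The original statement requires this bias to be negligible, and an example shows that this does not follow from the assumptions listed there.

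## 1 Introduction

With closed-loop data, the prediction error method (PEM) generally needs an adequate noise model to estimate the plant consistently (Ljung, 1999). A noise model of very high order meets this need, and the resulting accuracy is known (Forssell and Ljung, 1999). However, it leads to a large non-convex optimization problem.

Weighted null-space fitting (Galrinho et al., 2014) avoids this problem. In the tradition of Durbin (1960), it fits a long autoregression and reduces it by least squares. Galrinho et al. (2017a) analyze the version that estimates both plant and noise models. Galrinho et al. (2017b), henceforth GRH, analyze the semi-parametric version, which estimates only the plant. Their main result (Theorems 3 and 4) is that the estimate is strongly consistent and asymptotically normal, with the covariance of PEM with an infinite-order noise model.

The obstacle is the weighting $(TR^{-1}T')^{-1}$, in which $T$ is rectangular and all dimensions grow. GRH treat it by extending the geometric variance analysis of Hjalmarsson and Mårtensson (2011) to two nested projections. They combine this with estimates from Galrinho et al. (2017a), and with almost-sure rates and a central limit theorem from Ljung and Wahlberg (1992). We know of no other proof. Later work concerns state-space models (He and Hjalmarsson, 2024), a different estimator for Box–Jenkins models (Mu, 2026), and rates for the ARX step under weak moment conditions (Liu et al., 2027).

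Our proof rests on two observations. First, the filter that recovers the noise-free part of the input from the data gives a right inverse of $T$, and this replaces the projections. Second, the whole algorithm is a Lipschitz function of two sample moments, uniformly in the ARX order, so no intermediate estimate needs its own convergence rate. Beyond elementary facts, the proof uses only Burkholder's inequality and the martingale central limit theorem.

The statement itself needs one correction. GRH require the ARX order to tend to infinity, but at no minimum rate. Their proof discards the truncation error by appeal to Galrinho et al. (2017a), whose equation (32) presents the necessary decay, condition D3 below, as a consequence of stability. It is not, and Theorem 4 of GRH fails if the order grows too slowly. Under exactly their assumptions, we prove the limit law with an explicit centering term. This gives their conclusion under D3, and characterizes all cases in which it is true.

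Section 2 collects notation and assumptions, and Section 3 recalls the algorithm. Section 4 contains the results, and Section 5 the example. Proofs are in the appendices.

## 2 Preliminaries

### 2.1 Notation

- A prime denotes the transpose, $\|\cdot\|$ the Euclidean or operator norm, and $|X|_4:=(\mathbb E\|X\|^4)^{1/4}$.
- $C$ and $c$ are positive constants that may change between expressions.
- $q^{-1}$ is the delay operator, and $\Gamma_m$ is the column with entries $q^{-1},\dots,q^{-m}$. In integrals, $q=e^{i\omega}$.
- A filter is *stable* if it is causal with absolutely summable coefficients.
- A real sequence $x\in\ell^2$ is identified with $x(q)=\sum_{k\ge1}x_kq^{-k}$. A stable filter acts on $\ell^2$ by multiplication, as a bounded lower triangular Toeplitz matrix.
- For a sequence or an operator, the subscript $n$ denotes truncation to the first $n$ coordinates in each copy of $\ell^2$. Truncated vectors are padded with zeros when needed.

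Truncation does not increase norms, and $(XY)_n=X_nY_n$ for stable filters, by triangularity. For any bounded operator $X$,

$$x^{(n)}\to x\ \text{ in }\ell^2\quad\Longrightarrow\quad X_nx^{(n)}\to Xx\ \text{ in }\ell^2. \tag{1}$$

### 2.2 Assumptions

The following are the four assumptions of GRH.

**Assumption 1 (System).** The scalar signals satisfy $y_t=G(q)u_t+H(q)e_t$. The filter $H$ is monic and rational, and $G$, $H$ and $1/H$ are stable. With

$$F(q,\theta)=1+\sum_{j=1}^{m_f}f_jq^{-j},\qquad L(q,\theta)=\sum_{j=1}^{m_l}l_jq^{-j},\qquad \theta=[f_1\cdots f_{m_f}\ \ l_1\cdots l_{m_l}]',$$

we have $G=L/F$, where $F:=F(q,\theta_o)$ and $L:=L(q,\theta_o)$ are coprime and of known orders $m_f$ and $m_l$.

**Assumption 2 (Noise).** Given $\{e_s,u_s:s<t\}$, the noise $e_t$ has mean zero and variance $\sigma^2$. Moreover, $\sup_t\mathbb E|e_t|^{10}<\infty$.

**Assumption 3 (Input).** The input is $u_t=-K(q)y_t+r_t$, where $K$ is bounded on the unit circle, and the following hold.

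(i) The reference $r$ is bounded and independent of $e$. It has a covariance function $\varrho$ such that, for large $N$,
$$\sup_{0\le h\le N}\Big|\frac1N\sum_{t=h+1}^Nr_tr_{t-h}-\varrho(h)\Big|\le C\sqrt{\frac{\log N}{N}}.$$

(ii) The spectrum of $r$ is $\Phi_r=|F_r|^2$ with $F_r$ stable. Also, $\Phi_r\ge c$ and $\sigma^2>0$.

(iii) With $S:=1/(1+KG)$, the closed loop
$$\begin{bmatrix}-y_t\\u_t\end{bmatrix}=\Pi(q)\begin{bmatrix}r_t\\e_t\end{bmatrix},\qquad \Pi=\begin{bmatrix}-GS&-HS\\S&-KHS\end{bmatrix}=\sum_{k\ge0}\Pi_kq^{-k}, \tag{2}$$
satisfies $\sum_k\sqrt k\,\|\Pi_k\|<\infty$.

**Assumption 4 (ARX order).** The order $n=n(N)$ satisfies (D1) $n\to\infty$, and (D2) $n^{4+\delta}/N\to0$ for some $\delta>0$.

Write $1/H=1+\sum_{k\ge1}a_k^oq^{-k}$ and $G/H=\sum_{k\ge1}b_k^oq^{-k}$, so that

$$y_t=\sum_{k\ge1}(-a^o_ky_{t-k}+b^o_ku_{t-k})+e_t. \tag{3}$$

Let $\eta_o^n:=[a_1^o\cdots a_n^o\ \ b_1^o\cdots b_n^o]'$ and $d(N):=\sum_{k>n}(|a_k^o|+|b_k^o|)$. Both filters are rational and stable, so $d(N)\le C\lambda^n$ for some $\lambda<1$. Hence, D1 implies $n\,d(N)\to0$. It does not imply

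$$\sqrt N\,d(N)\to0, \tag{D3}$$

for which $n/\log N\to\infty$ is sufficient. Conditions like D3 are classical for long autoregressions (Berk, 1974; Lewis and Reinsel, 1985). We assume D3 only where we say so.

### 2.3 Prediction Error Method

The benchmark covariance is $\sigma^2M^{-1}$, where

$$M:=\frac1{2\pi}\int_{-\pi}^{\pi}\bar\Omega\,|S|^2\Phi_r\,\bar\Omega^*\,d\omega,\qquad \bar\Omega:=\frac1{HF}\begin{bmatrix}-G\,\Gamma_{m_f}\\ \Gamma_{m_l}\end{bmatrix}. \tag{4}$$

PEM attains it as the noise-model order tends to infinity (Forssell and Ljung, 1999). In open loop with Gaussian noise, it is the Cramér–Rao bound. These interpretations are not used in the proofs.

## 3 Semi-Parametric Weighted Null-Space Fitting Algorithm

Let $\varphi_t:=[-y_{t-1}\cdots-y_{t-n}\ \ u_{t-1}\cdots u_{t-n}]'$ and $R_N:=\frac1N\sum_t\varphi_t\varphi_t'$. From here on, sums over $t$ run from $n+1$ to $N$.

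For $\eta=(a,b)\in\mathbb R^{2n}$, the coefficients of $q^{-1},\dots,q^{-n}$ in $F(q,\theta)b(q)-L(q,\theta)(1+a(q))$ form the vector $b-Q_n(\eta)\theta$. The columns of $Q_n(\eta)$ are the truncations of $-q^{-j}b(q)$, $1\le j\le m_f$, and of $q^{-j}(1+a(q))$, $1\le j\le m_l$. This vector is affine in $\eta$. Its linear part is the truncation $T_n(\theta)$ of

$$T(\theta):=\begin{bmatrix}-L(q,\theta)&F(q,\theta)\end{bmatrix}.$$

Since the vector vanishes at $(\eta_o^n,\theta_o)$, we have the residual identity of GRH,

$$b-Q_n(\eta)\theta_o=T_n(\theta_o)(\eta-\eta_o^n). \tag{5}$$

**Algorithm 1.**

1. Compute $\hat\eta=(\hat a,\hat b)=R_N^{-1}\frac1N\sum_t\varphi_ty_t$, and set $\hat Q=Q_n(\hat\eta)$.
2. Compute $\hat\theta_N^{\rm LS}=(\hat Q'\hat Q)^{-1}\hat Q'\hat b$.
3. With $\hat W=[T_n(\hat\theta_N^{\rm LS})R_N^{-1}T_n'(\hat\theta_N^{\rm LS})]^{-1}$, compute $\hat\theta_N^{\rm WLS}=(\hat Q'\hat W\hat Q)^{-1}\hat Q'\hat W\hat b$.

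We will see that, with probability one (w.p.1), these inverses exist for all large $N$. When they do not, the estimates may be defined arbitrarily.

## 4 Theoretical Analysis

Because $r$ and $e$ are independent, we fix a realization of $r$, on which constants may depend. Expectations are then taken over the noise. By the tower property, Assumption 2 also holds for the filtration $\mathcal G_t:=\sigma(e_s:s\le t)$, to which $y$ and $u$ are now adapted. Theorems 2 and 3 carry over to random $r$ by Fubini's theorem and dominated convergence.

### 4.1 Result for the Sample Moments

The data enter the algorithm only through $R_N$ and

$$s_N:=\frac1N\sum_t\varphi_t(y_t-\varphi_t'\eta_o^n),$$

because $\hat\eta=\eta_o^n+R_N^{-1}s_N$. Define

$$s_N^e:=\frac1N\sum_t\varphi_te_t,\qquad \Delta_N:=\|R_N-\mathbb ER_N\|+\|s_N-\mathbb Es_N\|.$$

Let $\bar R_n$ be the covariance of $\varphi_t$ computed from (2) and the spectrum $\operatorname{diag}(\Phi_r,\sigma^2)$ of $(r,e)$.

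**Lemma 1.** *Under Assumptions 1–4, for large $N$,*

$$|\Delta_N|_4\le \frac{Cn}{\sqrt N},\qquad |s_N-\mathbb Es_N-s_N^e|_4\le \frac{Cn\,d(N)}{\sqrt N}, \tag{6}$$

$$\|\mathbb ER_N-\bar R_n\|\to0,\qquad \|\mathbb Es_N\|\le C\,d(N). \tag{7}$$

**Proof.** See Appendix A. ∎

### 4.2 Result for Variance Analysis

Let $T:=T(\theta_o)$ and $Z:=[\,HS\ \ KHS\,]$. For $x=(a,b)\in\mathbb R^{2n}$, equation (2) gives

$$\varphi_t'x=\frac SF\,(Fb-La)\,r_t-HS\,(a+Kb)\,e_t .$$

Thus, $\bar R_n$ is the truncation of the operator

$$\bar R=T'VT+\sigma^2Z'Z, \tag{8}$$

where $V$ is the symmetric Toeplitz operator defined by

$$w'Vw=\frac1{2\pi}\int_{-\pi}^{\pi}|w|^2\,\frac{|S|^2\Phi_r}{|F|^2}\,d\omega .$$

Let the columns of $Q$ be the impulse responses of the entries of $F\bar\Omega$. Then $Q_n=Q_n(\eta_o^n)$, and (4) reads $M=Q'VQ$. We must compare $M$ with

$$M_n:=Q_n'\bar W_nQ_n,\qquad \bar W_n:=(T_n\bar R_n^{-1}T_n')^{-1}.$$

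The noise-free part of the input is $Sr_t=KSy_t+Su_t$. This suggests the filter

$$Y:=\frac1F\begin{bmatrix}-KS\\S\end{bmatrix},$$

which is stable because $KS=(KHS)/H$. Multiplying out gives $TY=S(1+KG)=1$ and $ZY=0$. Therefore, by (8),

$$TY=I,\qquad \bar RY=T'V. \tag{9}$$

These two identities yield the limit.

**Theorem 1.** *Under Assumptions 1 and 3, the matrices $\bar R_n^{-1}$ and $\bar W_n$ exist and are bounded in $n$, $Q$ has full column rank, and $M_n\to M>0$.*

**Proof.** See Appendix B. ∎

The combination of regressors that cancels the noise also occurs in Appendix B of GRH, where it serves to approximate a projection. Here it serves as a right inverse, which remains exact after truncation. The limit is then taken by the usual argument of the finite section method (Gohberg and Feldman, 1974). In contrast to the geometric result of GRH, neither $K$ nor $F_r$ has to be exponentially stable.

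### 4.3 Consistency and Asymptotic Covariance

We now write the algorithm as a function of the sample moments. For a $2n\times2n$ matrix $R$ and $s\in\mathbb R^{2n}$, define successively

$$\begin{aligned}
\tilde Q&=Q_n(\eta_o^n+R^{-1}s),\\
J_n^{\rm LS}(R,s)&=(\tilde Q'\tilde Q)^{-1}\tilde Q'T_nR^{-1},\\
\tilde T&=T_n\big(\theta_o+J_n^{\rm LS}(R,s)\,s\big),\qquad \tilde W=(\tilde TR^{-1}\tilde T')^{-1},\\
J_n(R,s)&=(\tilde Q'\tilde W\tilde Q)^{-1}\tilde Q'\tilde WT_nR^{-1}.
\end{aligned}\tag{10}$$

By (5),

$$\hat\theta_N^{\rm LS}-\theta_o=J_n^{\rm LS}(R_N,s_N)\,s_N,\qquad \hat\theta_N^{\rm WLS}-\theta_o=J_n(R_N,s_N)\,s_N. \tag{11}$$

**Theorem 2.** *Under Assumptions 1–4, $\hat\theta_N^{\rm LS}\to\theta_o$ and $\hat\theta_N^{\rm WLS}\to\theta_o$ w.p.1.*

**Proof.** See Appendix C. ∎

The truncation bias is the error that the algorithm makes when it is given the expected moments:

$$\beta_N:=J_n(\mathbb ER_N,\mathbb Es_N)\,\mathbb Es_N .$$

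It does not depend on the noise realization. We set it to zero for the finitely many $N$ at which it may be undefined.

**Theorem 3.** *Under Assumptions 1–4, $\|\beta_N\|\le C\,d(N)$ for large $N$, and*

$$\sqrt N(\hat\theta_N^{\rm WLS}-\theta_o-\beta_N)\xrightarrow{d}\mathcal N(0,\sigma^2M^{-1}). \tag{12}$$

*Moreover,*

$$\sqrt N(\hat\theta_N^{\rm WLS}-\theta_o)\xrightarrow{d}\mathcal N(0,\sigma^2M^{-1}) \tag{13}$$

*holds if and only if $\sqrt N\beta_N\to0$ (in probability, when $r$ is random). In particular, (13) holds under D3.*

**Proof.** See Appendix D. ∎

Theorem 2 comprises Theorems 1 and 3 of GRH, and (13) is the conclusion of their Theorem 4.

## 5 Example

The following example shows that $\beta_N$ cannot be dropped under Assumptions 1–4 alone. It plays no part in the proofs of Theorems 1–3. Take $K=0$, $m_f=0$, $m_l=1$, $\theta_o=1$, and the stationary signals

$$y_t=u_{t-1}+v_t,\qquad v_t=e_t-\tfrac12e_{t-2},\qquad u_t=\tfrac12u_{t-1}+\xi_t. \tag{14}$$

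Here, the $e_t$ are standard Gaussian, the $\xi_t$ are uniform on $\{-1,1\}$, and all are independent.

**Proposition 1.** *The system (14) satisfies Assumptions 1–3. There is an order $n(N)$ satisfying Assumption 4 for which $\sqrt N(\hat\theta_N^{\rm WLS}-\theta_o)\to+\infty$ in probability.*

**Proof.** See Appendix E. ∎

## 6 Conclusion

The asymptotic covariance of semi-parametric WNSF follows from the identities (9), which express that the noise-free input can be recovered causally from the data. Given these, one moment bound and one Lipschitz estimate yield strong consistency and asymptotic normality, in open and closed loop alike. The limit law is centered at the true parameter exactly when the truncation bias is $o(N^{-1/2})$. This holds for every admissible ARX order that grows faster than $\log N$.

## Appendix A. Auxiliary Results and Proof of Lemma 1

We use two results from Hall and Heyde (1980).

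**Burkholder's inequality** (Theorem 2.10, followed by Minkowski's inequality). Martingale differences $\zeta_1,\dots,\zeta_N$ satisfy $|\zeta_1+\dots+\zeta_N|_4\le C\sqrt N\max_t|\zeta_t|_4$.

**Martingale central limit theorem** (Corollary 3.1, with the Cramér–Wold device). For each $N$, let $\zeta_{Nt}$ be martingale differences of fixed dimension with respect to $\mathcal G_t$. Suppose that $\sum_t\mathbb E[\zeta_{Nt}\zeta_{Nt}'\mid\mathcal G_{t-1}]$ tends in probability to a constant matrix $\Sigma$, and that $\sum_t\mathbb E\|\zeta_{Nt}\|^4\to0$. Then $\sum_t\zeta_{Nt}\xrightarrow{d}\mathcal N(0,\Sigma)$.

To prove Lemma 1, we bound the moments entry by entry, as in Berk (1974). Let $z_t:=[r_t\ \ e_t]'$ and $\chi_t:=[-y_t\ \ u_t]'$, which have bounded eighth moments. For $i,j\ge0$, set $\Sigma^z_{ij}:=\frac1N\sum_tz_{t-i}z_{t-j}'$, and define $\Sigma^\chi_{ij}$ likewise. By (2),

$$\Sigma^\chi_{ij}=\sum_{k,l\ge0}\Pi_k\,\Sigma^z_{i+k,\,j+l}\,\Pi_l'. \tag{A.1}$$

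Up to the order of coordinates, $R_N$ has blocks $\Sigma^\chi_{ij}$, $1\le i,j\le n$. By (3),

$$s_N-s_N^e=\frac1N\sum_t\varphi_t\tau_t,\qquad \tau_t:=\sum_{k>n}\chi_{t-k}'[a_k^o\ \ b_k^o]',$$

so $s_N-s_N^e$ has blocks $\sum_{k>n}\Sigma^\chi_{ik}[a_k^o\ \ b_k^o]'$.

*Fluctuations.* Each entry of $z_{t-i}z_{t-j}'-\mathbb Ez_{t-i}z_{t-j}'$ has one of the forms $0$, $r_se_p$, $e_se_p$ with $s\ne p$, or $e_s^2-\sigma^2$. As $t$ varies, it is a martingale difference sequence for a shift of $\mathcal G_t$, with bounded fourth moments. Burkholder's inequality and (A.1) give

$$|\Sigma^\chi_{ij}-\mathbb E\Sigma^\chi_{ij}|_4\le C/\sqrt N\qquad\text{for all }i,j.$$

The same bound holds for the blocks $\frac1N\sum_t\chi_{t-i}e_t$ of $s_N^e$, which have mean zero. Any block matrix satisfies $|X|_4^2\le\sum_{i,j}|X_{ij}|_4^2$, so (6) follows.

*Means.* For all $i,j\ge0$ and large $N$,

$$\big\|\mathbb E\Sigma^z_{ij}-\operatorname{diag}\big(\varrho(|i-j|),\,\sigma^2\mathbf 1_{i=j}\big)\big\|\le C\sqrt{\frac{\log N+n+i+j}{N}}. \tag{A.2}$$

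If $n+i+j>N$, this holds because the left side is bounded. Otherwise, the reference sum differs from the one in Assumption 3(i) by at most $n+i+j$ bounded terms, the noise entry is off by at most $\sigma^2n/N$, and the cross entries are zero. Then (A.2) follows from $x\le\sqrt x$ on $[0,1]$.

Inserting (A.2) in (A.1) and using Assumption 3(iii), we obtain

$$\|\mathbb ER_N-\bar R_n\|\le Cn\sqrt{(n+\log N)/N},$$

which tends to zero by D2. The spectrum of $\chi$ is bounded, so $\bar R_n$, and hence $\mathbb ER_N$, is bounded. For any unit vector $x$, the Cauchy–Schwarz inequality now gives

$$|x'\mathbb Es_N|\le(x'\mathbb ER_N\,x)^{1/2}\sup_t(\mathbb E\tau_t^2)^{1/2}\le C\,d(N).\qquad∎$$

## Appendix B. Proof of Theorem 1

*Bounds.* The weight $|S|^2\Phi_r/|F|^2$ is bounded, and it is bounded away from zero because $|S|\ge1/(1+|KG|)$. Hence, $cI\le V\le CI$. The $2\times2$ filter with rows $T$ and $Z$ has determinant $-FH$, so it and its inverse are bounded on the unit circle. By (8) and Parseval's identity, $cI\le\bar R\le CI$, and the same holds for $\bar R_n$.

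Truncating $TY=I$ gives $T_nY_n=I$. Thus, $\|w\|\le\|Y\|\,\|T_n'w\|$ for all $w$. Consequently, $T_n\bar R_n^{-1}T_n'\ge cI$, and $\bar W_n$ is bounded.

*Limit.* From $T_nY_n=I$ and the definition of $\bar W_n$,

$$\bar W_n-V_n=\bar W_nT_n\bar R_n^{-1}\,(\bar R_nY_n-T_n'V_n). \tag{B.1}$$

The factor $\bar W_nT_n\bar R_n^{-1}$ is bounded. By (1) and (9), applied to the finitely many columns of $Q$,

$$(\bar R_nY_n-T_n'V_n)Q_n\to(\bar RY-T'V)Q=0 .$$

Therefore, $M_n=Q_n'V_nQ_n+o(1)\to Q'VQ=M$.

*Rank.* Suppose $Q\theta=0$. Then $\tilde F:=F(q,\theta)-1$ and $\tilde L:=L(q,\theta)$ satisfy $\tilde LF=L\tilde F$. By coprimeness, $(\tilde F,\tilde L)=p\cdot(F,L)$ for a polynomial $p$ in $q^{-1}$. Comparing degrees shows that $p$ is constant. Since $\tilde F$ has no constant term, $p=0$, and so $\theta=0$. Thus, $Q$ has full column rank, and $M\ge c\,Q'Q>0$. ∎

**Remark.** The identity (B.1) also proves the geometric result, Theorem 2, of GRH. In their notation, take

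$$T=F_5[\,F_1\ \ F_3\,],\qquad Z=F_2[\,1\ \ F_4\,],\qquad Y=\frac{1}{F_5(F_3-F_1F_4)}\begin{bmatrix}-F_4\\1\end{bmatrix}.$$

Let $\sigma=1$, give $V$ the weight $|F_5|^{-2}$, and form $Q$ from the first column of $F_5\gamma$. Then (9) holds, and

$$T_n=\langle\Psi_n,\Omega_n\rangle,\quad \bar R_n=\langle\Omega_n,\Omega_n\rangle,\quad Q_n=\langle\Psi_n,\gamma\rangle,\quad Q'VQ=\langle\gamma,\gamma\rangle.$$

Their singular-value hypothesis is read as $\bar R_n\ge cI$, which is how their proof uses it.

## Appendix C. Proof of Theorem 2

Call a sequence of matrix-valued functions of $(R,s)$ *regular* if there are $\epsilon>0$ and $C$ with the following property. For all large $n$, the $n$th function is defined, bounded by $C$, and $C$-Lipschitz on the ball $\|R-\bar R_n\|+\|s\|\le\epsilon$.

**Lemma 2.** *The sequences $J_n^{\rm LS}$ and $J_n$ are regular.*

**Proof.** Sums, products and transposes preserve regularity. So does inversion, provided that the inverses at the center $(\bar R_n,0)$ are bounded for large $n$. Indeed, after shrinking $\epsilon$, the Neumann series bounds the inverse on the whole ball, and $X_1^{-1}-X_2^{-1}=X_1^{-1}(X_2-X_1)X_2^{-1}$ gives the Lipschitz bound.

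The maps $Q_n(\cdot)$ and $T_n(\cdot)$ are affine and bounded at the true parameters. Their Lipschitz constants are bounded in $n$, since the linear part of each is built from $m_f+m_l$ shifts.

It remains to check the four inversions in (10). At the center, the inverted matrices are, in order,

$$\bar R_n,\qquad Q_n'Q_n\to Q'Q,\qquad \bar W_n^{-1},\qquad M_n\to M.$$

By Theorem 1, their inverses are bounded for large $n$. ∎

By (6) and D2, $\sum_N\mathbb E\Delta_N^4<\infty$, because $n^4/N^2\le N^{-1-\delta/(4+\delta)}$ for large $N$. Hence, $\Delta_N\to0$ w.p.1. Together with (7), this gives

$$\|R_N-\bar R_n\|+\|s_N\|\to0\quad\text{w.p.1}. \tag{C.1}$$

By (11) and Lemma 2, both estimation errors are eventually at most $C\|s_N\|$, which tends to zero. ∎

## Appendix D. Proof of Theorem 3

By (7) and (C.1), both $(\mathbb ER_N,\mathbb Es_N)$ and, w.p.1, $(R_N,s_N)$ eventually lie in the ball of Lemma 2. The deterministic matrices $\Lambda_N:=J_n(\mathbb ER_N,\mathbb Es_N)$ are therefore bounded, and $\|\beta_N\|\le C\,d(N)$ by (7). From (11),

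$$\hat\theta_N^{\rm WLS}-\theta_o-\beta_N=\Lambda_Ns_N^e+\Lambda_N(s_N-\mathbb Es_N-s_N^e)+\big(J_n(R_N,s_N)-\Lambda_N\big)s_N .$$

By Lemma 2 and (7), the last term eventually has norm at most $C\Delta_N(\Delta_N+d(N))$. Thus, by (6), the last two terms multiplied by $\sqrt N$ are

$$O_p\big(n^2/\sqrt N+n\,d(N)\big)=o_p(1).$$

For the first term, $\sqrt N\Lambda_Ns_N^e$ is the sum of the martingale differences $\zeta_{Nt}:=N^{-1/2}\Lambda_N\varphi_te_t$. They satisfy

$$\sum_t\mathbb E\|\zeta_{Nt}\|^4\le \frac{Cn^2}{N}\to0,\qquad \sum_t\mathbb E[\zeta_{Nt}\zeta_{Nt}'\mid\mathcal G_{t-1}]=\sigma^2\Lambda_NR_N\Lambda_N'.$$

Let $\bar J_n:=J_n(\bar R_n,0)=M_n^{-1}Q_n'\bar W_nT_n\bar R_n^{-1}$. Lemma 2 and (7) give $\|\Lambda_N-\bar J_n\|\to0$. Then, by (C.1) and Theorem 1,

$$\Lambda_NR_N\Lambda_N'=\bar J_n\bar R_n\bar J_n'+o(1)=M_n^{-1}+o(1)\to M^{-1}\quad\text{w.p.1}.$$

The martingale central limit theorem yields (12).

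For fixed $r$, the criterion for (13) follows at once. For random $r$, (12) holds conditionally on $r$, and $\beta_N$ is a function of $r$. The characteristic function of $\sqrt N(\hat\theta_N^{\rm WLS}-\theta_o)$ is therefore that of $\mathcal N(0,\sigma^2M^{-1})$ times that of $\sqrt N\beta_N$, up to $o(1)$. This gives the same criterion. ∎

## Appendix E. Proof of Proposition 1

Only the rate in Assumption 3(i) needs checking. Consider the averages of $\xi_{t-k}\xi_{t-h-l}$ over $h<t\le N$, normalized by $N$, with $0\le h,k,l\le N$. By Hoeffding's inequality and the Borel–Cantelli lemma, those with $k\ne h+l$ are uniformly $O(\sqrt{\log N/N})$ w.p.1. The others equal $1-h/N$. Summing with the weights $2^{-k-l}$ gives the rate.

Fix an even $n$. By the ergodic theorem, $R_N\to\bar R_n$, and $\hat\eta$ tends to the minimizer $\bar\eta=(\bar a,\bar b)$ of the stationary mean-square prediction error. Since $Q_n(\eta)=[1\ \ a_1\cdots a_{n-1}]'\ne0$ and $T_n(\theta)$ has full row rank, both estimates converge. We compute their limits.

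Let $\iota_k$ be the $k$th unit vector. Let $P$ be the covariance of $U_t:=[u_{t-1}\cdots u_{t-n}]'$, whose entries are positive. Let $D$ be the covariance of $[v_{t-1}\cdots v_{t-n}]'$ plus $\iota_n\iota_n'$. The variable $\nu_t:=u_{t-n-1}-\frac12u_{t-n}$ has unit variance and is uncorrelated with $U_t$. In the coordinates $(a,w)$, where $w:=T_n\eta-\frac12a_n\iota_n$,

$$\varphi_t'\eta=w'U_t-a_n\nu_t-a(q)v_t .$$

In these coordinates, $\bar R_n=\operatorname{diag}(D,P)$ and $T_n=[\,\frac12\iota_n\iota_n'\ \ I\,]$. The mean-square prediction error is

$$(w-\iota_1)'P(w-\iota_1)+a'Da-a_2+\tfrac54 .$$

Its minimizer has $w=\iota_1$ and $D\bar a=\frac12\iota_2$, so

$$\bar b-Q_n(\bar\eta)\theta_o=T_n\bar\eta-\iota_1=\tfrac12\bar a_n\iota_n .$$

The diagonal entries of $D$ are at least $5/4$. Its other nonzero entries equal $-1/2$ and lie at distance two from the diagonal. The Neumann series for $D^{-1}$ then shows that $\bar a_k=0$ for odd $k$ and $\bar a_k>0$ for even $k$. In particular, $Q_n'(\bar\eta)\iota_n=\bar a_{n-1}=0$. Hence, $\hat\theta_N^{\rm LS}\to\theta_o$ and $\hat W\to\bar W_n$.

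Now $\bar W_n^{-1}=P^{-1}+\kappa\iota_n\iota_n'$ with $\kappa=\frac14(D^{-1})_{nn}>0$. Thus, $\bar W_n\iota_n=P\iota_n/(1+\kappa P_{nn})$ has positive entries, and w.p.1

$$\hat\theta_N^{\rm WLS}-\theta_o\to\frac{\bar a_n}{2}\,\frac{Q_n'(\bar\eta)\bar W_n\iota_n}{Q_n'(\bar\eta)\bar W_nQ_n(\bar\eta)}>0 .$$

We can therefore choose $N_2<N_4<\cdots$, with $N_n\ge n^6$, such that the estimate of order $n$ satisfies

$$\mathbb P\big(\sqrt N(\hat\theta_N^{\rm WLS}-\theta_o)>n\big)>1-1/n\qquad\text{for all }N\ge N_n.$$

Set $n(N)=n$ for $N_n\le N<N_{n+2}$. This order satisfies D1, and D2 with $\delta=1$, and it gives the stated divergence. ∎
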